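\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\bR}{\mathbb{R}}

\begin{document}

\title{Finite Discreteness of Peak Power Limited Optimal Inputs:
A Short Proof and the Role of Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zambianchi, Paolini, and Dardari stated that a peak power limited real scalar
channel has a capacity achieving input with finitely many mass points whenever
it meets four conditions of analyticity, integrability, and nondegeneracy. We
give a short proof for a compact input set. One two-sided bound on mutual
information replaces the usual treatment of continuity, concavity, weak
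differentiability, and the Kuhn--Tucker conditions. The original statement
also admits noncompact input sets, and we show that it can then fail. The same
proof identifies all the cases in which it holds: under the four conditions,
an optimal input with finitely many mass points exists if and only if some
compact subset of the input set has the full capacity.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{transmitter} of bounded amplitude can choose among a
continuum of inputs, yet on many channels it loses nothing by using finitely
many. An input probability measure (p.m.) of this kind is called
\emph{finitely discrete}. Smith \cite{Smith} proved that the optimal input is
finitely discrete when the noise is additive and Gaussian. His method was
later carried to other additive noises \cite{Tch} and to conditionally
Gaussian channels \cite{Chan}. Zambianchi, Paolini, and Dardari
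\cite[Th.~1]{ZPD} formulated it for a general real scalar channel. Their four
conditions ask for a conditional output density that is analytic in the input,
for integrable bounds on that density, for uniform convergence of two entropy
integrals at complex inputs, and for a form of nondegeneracy.

Most of their proof concerns optimization. Mutual information is shown to be
continuous, concave, and weakly differentiable, an abstract optimization
theorem is applied, and the Kuhn--Tucker conditions are deduced. The identity
theorem for analytic functions then ends the argument. The Kuhn--Tucker
conditions remain the starting point in later work \cite{Fahs,Dytso,Barletta},
including the informal account in \cite{Mattingly}. Their most economical
derivation known to us is the saddle point argument in \cite{PW} (see also
\cite{Kemperman}). It needs no derivative. It mixes an optimal input with a
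competitor, sends the mixing weight to zero, and appeals to lower
semicontinuity of divergence. The existence of the optimal input must be
established separately.

In this paper all of the optimization is done by one two-sided bound. Its
upper half shows that a limit of a maximizing sequence is optimal. Its lower
half, applied to a single explicit competitor, shows that an optimal input
lives on a level set of its information density. Each deduction is one chain
of inequalities. No perturbation is sent to zero, and the Kuhn--Tucker
inequality off the support is never needed.

The ingredients are classical. The bound comes from an identity usually
credited to Tops{\o}e \cite{Topsoe}, and its upper half is the familiar
duality bound \cite{PW}. The competitor is one step of the algorithm of
Arimoto \cite{Arimoto} and Blahut \cite{Blahut}, and the estimate applied to
it is the one that makes their algorithm monotone. The use of the identity
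theorem is Smith's, and the use of nondegeneracy follows \cite{ZPD}. Our
contribution to the proof is to observe that these ingredients suffice.

One correction is unavoidable. The statement in \cite{ZPD} expressly allows a
noncompact input set, and in that generality it is false. Under the four
conditions there may be no optimal input, or a unique one with infinitely many
mass points. We prove the statement whenever some compact subset of the input
set has the full capacity. This requirement is automatic for a compact input
set and is plainly necessary, so the proof covers every channel for which the
statement is true.

Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:main}
states the theorem. Sections~\ref{sec:existence} to \ref{sec:finite} prove it.
Section~\ref{sec:unique} comments on uniqueness, Section~\ref{sec:examples}
gives the two counterexamples, and Section~\ref{sec:conclusion} concludes. The
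Appendix deals with a point about the complex logarithm.

\section{Notation and Basic Definitions}\label{sec:notation}

The input takes values in a set $\bS\subset\bR$, and the input $x$ produces a
real output with density $p_x(y)=p(y|x)$. The letters $F$ and $G$ denote
p.m.'s on $\bS$. Logarithms are natural, $0\ln0=0$, and $D(\cdot\|\cdot)$ is
the Kullback--Leibler divergence. The output density, the marginal information
density, and the mutual information are
\[
p_F(y)=\int p_x(y)\ud F(x),\qquad
i(x;F)=D(p_x\|p_F),\qquad
I(F)=\int i(x;F)\ud F(x).
\]
For a nonempty Borel set $T\subseteq\bS$, put
\[
C(T)=\sup\{I(F):F(T)=1\}.
\]
The capacity is $C=C(\bS)$, and $F$ is \emph{optimal}, or capacity achieving,
if $I(F)=C$. As in \cite{ZPD}, we assume $C>0$.

\section{Framework and Main Result}\label{sec:main}

Let $A>0$, let $\bA\subseteq\mathbb{C}$ be open, and let
$\bS=[-A,A]\cap\bA$. The connected components of $\bS$ are intervals that are
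both open and closed in $\bS$. The set $\bS$ is compact exactly when it equals
$[-A,A]$. The conditions of \cite{ZPD} are as follows.

\begin{enumerate}
\item The density extends to a function $p(y|w)$ that is continuous in
$(w,y)\in\bA\times\bR$ and analytic in $w$.

\item There are integrable functions $q,Q$ and a finite constant $K$ such that
$Q\ln q$ is integrable and
\[
0\le q(y)\le p_x(y)\le Q(y)\le K,\qquad x\in\bS,\ y\in\bR .
\]

\item For each $F$, the integrals
\begin{equation}\label{eq:two}
\int_\bR p(y|w)\ln p(y|w)\ud y,\qquad
\int_\bR p(y|w)\ln p_F(y)\ud y
\end{equation}
converge uniformly for $w$ in an open set $\bD$ with
$\bS\subset\bD\subseteq\bA$.

\item Each component $S'$ of $\bS$ has one of three properties.
\begin{enumerate}
\item There are a point $x'\in S'$ and an input p.m.\ $F'$ such that
$\ln p_{x'}(y)-\ln q(y)<I(F')$ for all $y$.
\item For every $F$, exactly one of the densities $p_x$, $x\in S'$, minimizes
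$D(p_x\|p_F)$.
\item For every $F$, the function $i(\cdot;F)$ is not constant on $S'$.
\end{enumerate}
\end{enumerate}

Condition 3 needs a convention for $\ln p(y|w)$. We allow either of the
following.
\begin{itemize}
\item[(L1)] The logarithm is the real one for $w\in\bS$, and is continued so
that both integrands in \eqref{eq:two} are continuous on $\bD\times\bR$ and
analytic in $w$.
\item[(L2)] The logarithm is the principal one, and $p(y|w)$ is never a
negative real number on $\bD\times\bR$.
\end{itemize}
The argument in \cite[Sec.~V]{ZPD} stipulates (L2), and it uses the openness
of $\bD$ and the properties in (L1). We keep both conventions because Gaussian
noise satisfies only the first.

\begin{theorem}\label{th:main}
Let the channel satisfy Conditions 1--4.
\begin{itemize}
\item[(i)] A finitely discrete optimal input p.m.\ exists if and only if
$C(T)=C$ for some compact set $T\subseteq\bS$.
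\item[(ii)] If $\bS$ is compact, then an optimal input p.m.\ exists, and every
optimal input p.m.\ is finitely discrete.
\end{itemize}
\end{theorem}

\begin{remark}
Theorem 1 of \cite{ZPD} asserts the existence in (i) with no hypothesis on
compact subsets. Its proof treats the p.m.'s on $\bS$ as a weakly compact
family, and assumes that an infinite subset of $\bS$ accumulates in $\bS$.
Both steps require $\bS$ to be compact. Section~\ref{sec:examples} shows that
the hypothesis in (i) does not follow from Conditions 1--4.
\end{remark}

\section{Existence of an Optimal Input p.m.}\label{sec:existence}

This section uses only Conditions 1 and 2. All the densities $p_x$ and $p_F$
lie between $q$ and $Q\le K$. Hence, for almost every $y$,
\[
\Bigl|p_x\ln\frac{p_x}{p_F}\Bigr|\le Q\ln\frac Kq,\qquad
\Bigl|p_x\ln\frac{p_G}{p_F}\Bigr|\le Q\ln\frac Kq ,
\]
where all terms are read as zero if $Q(y)=0$. The right-hand side is
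integrable. This justifies the use of Fubini's theorem below. By dominated
convergence, it also makes $i(\cdot;F)$ bounded and continuous on $\bS$.

\begin{lemma}\label{lem}
For all input p.m.'s $F$ and $G$,
\begin{equation}\label{eq:bound}
\int i(x;F)\ud G(x)-D(G\|F)\;\le\; I(G)\;\le\;\int i(x;F)\ud G(x).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Integrating $i(x;F)-i(x;G)=\int p_x\ln(p_G/p_F)\ud y$ with respect to $G$
gives
\begin{equation}\label{eq:id}
\int i(x;F)\ud G(x)-I(G)=D(p_G\|p_F).
\end{equation}
Now $0\le D(p_G\|p_F)\le D(G\|F)$, by Gibbs' inequality and the data
processing inequality.\footnote{The latter is Jensen's inequality. If
$\mathrm{d}G=g\ud F$, then $p_G(y)/p_F(y)$ is the mean of $g$ under the p.m.\
$p_x(y)\ud F(x)/p_F(y)$. Convexity of $u\ln u$ gives
$p_G\ln(p_G/p_F)\le\int p_x\,g\ln g\ud F$, and we integrate in $y$. If there
is no such $g$, then $D(G\|F)=\infty$.}
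\end{IEEEproof}

\begin{proposition}\label{prop:exist}
Every nonempty compact set $T\subseteq\bS$ carries a p.m.\ $F_0$ with
$I(F_0)=C(T)$.
\end{proposition}

\begin{IEEEproof}
Take p.m.'s $F_n$ on $T$ with $I(F_n)\to C(T)$. By Helly's selection theorem
we may assume that they converge weakly to a p.m.\ $F_0$ on $T$, which means
that the integrals of every continuous function on $T$ converge. The upper
bound in \eqref{eq:bound} gives
\[
C(T)=\lim_n I(F_n)\le\lim_n\int i(x;F_0)\ud F_n(x)
=\int i(x;F_0)\ud F_0(x)=I(F_0).
\]
The reverse inequality holds by the definition of $C(T)$.
\end{IEEEproof}

\begin{proposition}\label{prop:level}
If $F_0$ is optimal, then $i(x;F_0)=C$ for $F_0$-almost every $x$.
\end{proposition}

\begin{IEEEproof}
Write $i=i(\cdot;F_0)$, and define the p.m.\ $G$ by
\[
\mathrm{d}G=\frac{e^{i}}{Z}\ud F_0,\qquad Z=\int e^{i}\ud F_0 .
\]
Then $D(G\|F_0)=\int i\ud G-\ln Z$. The lower bound in \eqref{eq:bound} and
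Jensen's inequality give
\[
C\ge I(G)\ge\ln\int e^{i}\ud F_0\ge\int i\ud F_0=C .
\]
So Jensen's inequality is an equality. Since the exponential is strictly
convex, $i$ equals its mean $C$ almost everywhere with respect to $F_0$.
\end{IEEEproof}

\section{Analyticity of the Marginal Information Density}\label{sec:analytic}

\begin{proposition}\label{prop:analytic}
Under Conditions 1--3, each $i(\cdot;F)$ extends analytically to an open
subset of $\mathbb{C}$ containing $\bS$.
\end{proposition}

\begin{IEEEproof}
Under (L1) this is the usual argument for integrals with a parameter
\cite{Lang}. The integrals \eqref{eq:two}, truncated to $|y|\le n$, are
analytic on $\bD$ by the theorems of Fubini and Morera. By Condition 3 they
converge uniformly, so their limits are analytic. On $\bS$ the difference of
the two limits is $i(\cdot;F)$. For (L2), see the Appendix.
\end{IEEEproof}

\section{Characterization of the Optimal Input p.m.}\label{sec:finite}

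\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
(i) If a finitely discrete optimal p.m.\ exists, take $T$ to be its support.

Conversely, let $T$ be compact with $C(T)=C$. By
Propositions~\ref{prop:exist} and \ref{prop:level}, there is an optimal $F_0$
carried by
\[
E=\{x\in T: i(x;F_0)=C\}.
\]
The set $T$ meets finitely many components $S'$ of $\bS$, each in a compact
set. Suppose that some $E\cap S'$ is infinite. It then accumulates at a point
of $S'$, so Proposition~\ref{prop:analytic} and the identity theorem give
\[
i(x;F_0)=C\qquad\text{for all }x\in S'.
\]
This excludes 4c. It also excludes 4a, which together with $p_{F_0}\ge q$
would give
\[
i(x';F_0)\le\int p_{x'}\ln\frac{p_{x'}}{q}\ud y<I(F')\le C .
\]
Thus 4b holds. As every $x\in S'$ minimizes $D(p_x\|p_{F_0})$, all inputs in
$S'$ have the same output density. Moving the mass of $S'$ to one of its
points therefore changes neither the output density nor the mutual
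information. Doing so for each such $S'$ leaves a finitely discrete optimal
p.m.

(ii) Take $T=\bS=[-A,A]$. An optimal p.m.\ exists by
Proposition~\ref{prop:exist}, and the argument above applies to any optimal
$F_0$. If $E$ were infinite, all inputs would have the same output density,
contrary to $C>0$.
\end{IEEEproof}

\section{On Uniqueness}\label{sec:unique}

Identity \eqref{eq:id} also yields the well-known uniqueness of the optimal
output. Assume Conditions 1 and 2, let $F_0$ and $F_1$ be optimal, and put
$F=(F_0+F_1)/2$. Averaging \eqref{eq:id} over $G=F_0$ and $G=F_1$ gives
\[
\tfrac12D(p_{F_0}\|p_F)+\tfrac12D(p_{F_1}\|p_F)=I(F)-C\le0 .
\]
Hence $p_{F_0}=p_{F_1}$ almost everywhere, and $i(\cdot;F_0)=i(\cdot;F_1)$. By
Proposition~\ref{prop:level} and continuity, $i(\cdot;F_0)=C$ on the support
in $\bS$ of every optimal input. This recovers \cite[Prop.~2]{ZPD}. We make no
claim that the optimal input itself is unique.

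\section{Examples}\label{sec:examples}

The two channels below satisfy Conditions 1--4 and have no finitely discrete
optimal input. They play no part in the proof of Theorem~\ref{th:main}.

Let $\phi$ and $\Phi$ be the standard normal density and distribution
function. In both examples $A=1$ and
\[
p(y|w)=\phi(y)\bigl(1+h(w,y)\bigr),\qquad |h|\le\tfrac12,
\]
where $h$ is continuous on $\bA\times\bR$ and analytic in $w$. Then $p(y|w)$
has positive real part, and the integrands in \eqref{eq:two} are bounded by a
constant times $(1+y^2)\phi(y)$. So Conditions 1--3 hold, under both (L1) and
(L2), with $q=\phi/2$, $Q=3\phi/2$, and $\bD=\bA$. On each component of $\bS$
the densities $p_x$ will fill a nondegenerate line segment. Since divergence
is strictly convex in its first argument, Condition 4c holds as well.

\subsection{A Channel With No Optimal Input}

Let $\bA$ be the open unit disc and let $h(w,y)=\frac12w\sin y$, so that
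$\bS=(-1,1)$. Given an input $X$ with law $F$, let $G$ be the law of
$X\pm(1-|X|)/2$, with an independent fair sign. This is again a p.m.\ on
$\bS$. Since $p_x$ is affine in $x$, we have $p_G=p_F$. Strict convexity of
$i(\cdot;F)$ then gives
\[
I(G)=\int i(x;F)\ud G(x)>\int i(x;F)\ud F(x)=I(F).
\]
Thus no $F$ is optimal.

\subsection{A Channel Whose Optimal Input Has Infinitely Many Mass Points}

The first example might suggest that it is enough to assume that an optimal
input exists, or to pass to the closure of $\bS$. Neither is enough.

Put $\theta=2\pi\Phi(y)$, which is uniform on $(0,2\pi)$ when $y$ has density
$\phi$, and let
\[
s(\theta)=\sum_{k\ge1}2^{-k}\cos k\theta,\qquad
t(\theta)=\sum_{n\ge2}2^{1-n}s(\theta-1/n).
\]
Both functions have mean zero and modulus at most one. For distinct
$\theta_j\in[0,2\pi)$ and absolutely summable real $c_j$,
\begin{equation}\label{eq:indep}
\sum_jc_j\,s(\theta-\theta_j)\equiv0
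\quad\Longrightarrow\quad c_j=0\text{ for all }j .
\end{equation}
Indeed, all Fourier coefficients of nonzero order of the measure with masses
$c_j$ at $\theta_j$ must vanish. That measure is then a multiple of Lebesgue
measure and, being atomic, is zero. In particular $t\not\equiv0$.

For $\varepsilon,\delta\in(0,1/6]$, define the densities
\[
r_1=\phi\cdot\bigl(1-\delta\,t(\theta)\bigr),\qquad
r_n=\phi\cdot\bigl(1+\varepsilon\,s(\theta-1/n)\bigr),\quad 2\le n\le\infty,
\]
where $1/\infty=0$. They are distinct by \eqref{eq:indep}. By periodicity,
$D(r_n\|\phi)$ is the same for all $2\le n\le\infty$. This number and
$D(r_1\|\phi)$ are positive, depend continuously on $\varepsilon$ and $\delta$
respectively, and tend to zero with them. We can therefore fix $\varepsilon$
and $\delta$ so that $D(r_n\|\phi)$ has one value $c>0$ for all
$1\le n\le\infty$.

Let $\bA$ be the union of the disjoint open discs with diameters
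$(\frac1{n+1},\frac1n)$, $n\ge1$. On the $n$th disc, with center $m_n$ and
radius $\rho_n$, set
\[
p(y|w)=u^2\,r_\infty(y)+(1-u^2)\,r_n(y),\qquad u=\frac{w-m_n}{\rho_n}.
\]
Here $|h|\le\frac16+\frac26=\frac12$, as required. The channel extends
continuously to the closure $[0,1]$ of $\bS$, with $p_x=r_\infty$ at the added
points. We admit these points as inputs too. The bounds of Condition 2, and
hence \eqref{eq:id}, remain valid. By strict convexity,
$D(p_x\|\phi)\le c$, with equality exactly at the centers and the added
points.

Let $F_0$ put mass $\varepsilon/(\varepsilon+\delta)$ at $m_1$ and mass
$2^{1-n}\delta/(\varepsilon+\delta)$ at $m_n$ for each $n\ge2$. Then
$p_{F_0}=\phi$ and $I(F_0)=c$. By \eqref{eq:id}, every $G$ satisfies
\[
I(G)=\int D(p_x\|\phi)\ud G(x)-D(p_G\|\phi)\le c .
\]
So $F_0$ is optimal. Moreover, any optimal $G$ has $p_G=\phi$ and is carried
by the centers and the added points. Let $b_n$ be its mass at $m_n$, and
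$b_\infty$ its total mass at the added points. The equation $p_G=\phi$ reads
\[
\varepsilon b_\infty\,s(\theta)
+\sum_{n\ge2}\bigl(\varepsilon b_n-2^{1-n}\delta b_1\bigr)s(\theta-1/n)
\equiv0 .
\]
By \eqref{eq:indep}, $b_\infty=0$ and $b_n=2^{1-n}\delta b_1/\varepsilon$ for
$n\ge2$, so $G=F_0$. Thus $F_0$ is the only optimal input, both on $\bS$ and
on its closure, and it has infinitely many mass points.

\section{Conclusion}\label{sec:conclusion}

Under Conditions 1--4, a finitely discrete optimal input exists exactly when a
compact subset of the input set has the full capacity. The upper half of
\eqref{eq:bound} supplies an optimal input. The lower half places it on a
level set of an analytic function, and the identity theorem does the rest.

\appendix[The Principal Logarithm]

We prove Proposition~\ref{prop:analytic} under (L2). A separate argument is
given only because $p_F$ may have zeros, at which the second integrand in
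\eqref{eq:two} need not be continuous.

Fix $x\in\bS$ and a disc $|w-x|<2\rho$ contained in $\bD$. For each $y$, the
function $p(y|\cdot)$ omits the negative reals. By the open mapping theorem,
it either vanishes on the whole disc, and contributes nothing to the
integrals, or has no zero there. In the second case
$f(w)=\sqrt{p(y|w)/p(y|x)}$ has positive real part, and $f(x)=1$. Schwarz's
lemma, applied to $(f-1)/(f+1)$, gives $1/3\le|f(w)|\le3$ for $|w-x|<\rho$.
Hence, for almost every $y$ and all such $w$,
\[
\Bigl|p(y|w)\ln\frac{p(y|w)}{p_F(y)}\Bigr|
\le 9\,Q(y)\Bigl(\pi+\ln9+\ln\frac K{q(y)}\Bigr).
\]
The function inside the modulus is analytic in $w$, and the bound is
integrable. Its integral over $y$ is therefore continuous and, by the theorems
of Fubini and Morera, analytic for $|w-x|<\rho$. This integral equals
$i(\cdot;F)$ on $\bS$, and these discs cover $\bS$.

\begin{thebibliography}{99}

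\bibitem{Smith}
J.~G. Smith, ``The information capacity of amplitude- and variance-constrained
scalar Gaussian channels,'' \emph{Inform. Control}, vol.~18, pp.~203--219,
1971.

\bibitem{Tch}
A.~Tchamkerten, ``On the discreteness of capacity-achieving distributions,''
\emph{IEEE Trans. Inf. Theory}, vol.~50, no.~11, pp.~2773--2778, 2004.

\bibitem{Chan}
T.~H. Chan, S.~Hranilovic, and F.~R. Kschischang, ``Capacity-achieving
probability measure for conditionally Gaussian channels with bounded inputs,''
\emph{IEEE Trans. Inf. Theory}, vol.~51, no.~6, pp.~2073--2088, 2005.

\bibitem{ZPD}
V.~Zambianchi, E.~Paolini, and D.~Dardari, ``Capacity achieving peak power
limited probability measures: Sufficient conditions for finite discreteness,''
arXiv:1411.2364, 2014.

\bibitem{Fahs}
J.~Fahs and I.~Abou-Faycal, ``On properties of the support of
capacity-achieving distributions for additive noise channel models with input
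cost constraints,'' arXiv:1602.00878, 2016.

\bibitem{Dytso}
A.~Dytso, M.~Goldenbaum, H.~V. Poor, and S.~Shamai (Shitz), ``When are
discrete channel inputs optimal? Optimization techniques and some new
results,'' in \emph{Proc. 52nd Annu. Conf. Information Sciences and Systems},
2018, pp.~1--6.

\bibitem{Barletta}
L.~Barletta and A.~Dytso, ``On the evolution of the capacity-achieving input
support for the amplitude-constrained AWGN channel,'' arXiv:2609.10039, 2026.

\bibitem{Mattingly}
H.~H. Mattingly, M.~K. Transtrum, M.~C. Abbott, and B.~B. Machta, ``Maximizing
the information learned from finite data selects a simple model,'' \emph{Proc.
Natl. Acad. Sci. USA}, vol.~115, 2018, arXiv:1705.01166.

\bibitem{PW}
Y.~Polyanskiy and Y.~Wu, \emph{Lecture Notes on Information Theory}, MIT
course 6.441, 2016.

\bibitem{Kemperman}
J.~H.~B. Kemperman, ``On the Shannon capacity of an arbitrary channel,''
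\emph{Indag. Math. (Proc.)}, vol.~77, pp.~101--115, 1974.

\bibitem{Topsoe}
F.~Tops{\o}e, ``An information theoretical identity and a problem involving
capacity,'' \emph{Studia Sci. Math. Hungar.}, vol.~2, pp.~291--292, 1967.

\bibitem{Arimoto}
S.~Arimoto, ``An algorithm for computing the capacity of arbitrary discrete
memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, pp.~14--20,
1972.

\bibitem{Blahut}
R.~E. Blahut, ``Computation of channel capacity and rate-distortion
functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, pp.~460--473, 1972.

\bibitem{Lang}
S.~Lang, \emph{Complex Analysis}. New York: Springer-Verlag, 1999.

\end{thebibliography}
\end{document}
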